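# Sharp sample sizes for feasibility of sample average approximation with expectation equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many scenarios make the sample average approximation of a convex stochastic program with $p$ expectation equalities exactly feasible. Suppose that the expectations can be moved anywhere in a Euclidean ball of small radius $r$. At fixed confidence, the worst-case sample size has order $p/r^2$ if the constraint functions have second moment at most one, and $\sqrt p/r^2$ if their norm is subgaussian at unit scale. It has order $\log p/(r^3\log(1/r))$ if their norm is at most one and $p\ge r^{-4}$. The upper bounds hold for every event space and every number of decision variables.

*Key words:* Sample average approximation, expectation constraints, feasibility, sample complexity

## 1. Introduction

Many planning models are stochastic optimization problems with mixed expectation and per-scenario constraints (SOESC). Consider a power system operator who fixes a day-ahead schedule $x$ and then chooses a dispatch $y(\omega)$ in each scenario $\omega$. The network equations must hold in every scenario, while contracts prescribe the expected delivery at each of $p$ nodes. The contracts form a system $E[\psi(x,y(\omega),\omega)]=0$ of $p$ equalities, and $p$ may be far larger than any affordable number $N$ of scenarios. Such systems also express the consistency of forward and spot prices [1] and terminal conditions in stochastic control [10].

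The first question about the sample average approximation (SAA) of such a problem is whether it has a feasible point. Anitescu and Birge [1] proved convergence of SAA for SOESC on a finite event space. They assumed that the sampled problem has a solution and a multiplier in a compact set, and they singled out this assumption as one to be relaxed. Lew, Bonalli, and Pavone [10] note that SAA with strictly enforced equalities is poorly understood, and they introduce a tolerance.

The finite-sample results in [11, 17] concern inequalities and use a Slater point or a tolerance. The law of large numbers for random sets [2] is asymptotic, with $p$ fixed. Two special cases have quantitative answers. For linear equations over a Euclidean ball, without recourse, matrix concentration [16] gives a sample size logarithmic in the dimensions. For reweighting sample points to match a given mean, [7] gives a bound linear in $p$. Whether a sampled solution admits recourse in unseen scenarios [5] is a different question.

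We determine the worst-case sample size for convex SOESC. We assume Robinson's constraint qualification [14] in quantitative form: the attainable values of $E\psi$ include the ball of radius $r$ about the origin. For small $r$ and fixed confidence, Theorem 1 shows that the following orders of $N$ are sufficient and, in the worst case, necessary.

| Size of the constraint function | Order of $N$ |
|---|---|
| $E\lvert\psi\rvert^2\le1$ | $p/r^2$ |
| $E\exp(\lvert\psi\rvert^2)\le e$ | $\sqrt p/r^2$ |
| $\lvert\psi\rvert\le1$, with $p\ge r^{-4}$ | $\log p/(r^3\log(1/r))$ |

The first upper bound follows from a direct perturbation argument. The other two hold at sample sizes where the sampled constraint map can still be far from the true one, uniformly over decisions.

For bounded $\psi$ we obtain three further results.

- The cube of $1/r$ is caused by first-stage variables. If recourse alone provides the margin $r$, then order $r^{-2}\log p$ suffices (Theorem 2).
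- If size and margin are measured in the maximum norm, then order $r^{-3}\log^2p$ suffices (Theorem 2).
- With compact scenario sets and convex costs in $[0,1]$, past a threshold of the same kind, the sampled optimal value exceeds the true one by $O((r^3N)^{-1/2})$. This order is also sharp (Theorem 3).

The proofs study the hyperplane that certifies infeasibility, as a function of the sample. We show that this certificate must be very sensitive to the sample, and that a vector with only $p$ coordinates can be that sensitive only on a rare event. The tools are Hoeffding's decomposition [8], used as in the study of noise sensitivity [4], and martingale growth in uniformly convex norms [12]. Conditioning on part of the variables and measuring the effect of one more is familiar from correlation rounding [13].

## 2. Formulating feasibility of SAA as a convex hull problem

Let $(\Omega,P)$ be any probability space. The per-scenario constraints define the sets
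$$Z(\omega)=\{(x,y)\in K_x\times K_y:\ \Gamma(x,y,\omega)=0\}\subset\mathbb R^n\times\mathbb R^m .$$
A *decision* is a pair $z=(x,y(\cdot))$ with $y$ measurable and $(x,y(\omega))\in Z(\omega)$ for all $\omega$. The cost $\phi$ and the constraint function $\psi$ are jointly measurable, with values in $\mathbb R$ and $\mathbb R^p$. We write $\phi_z(\omega)=\phi(x,y(\omega),\omega)$, and likewise $\psi_z$. The problem is
$$V^*=\inf_z\{E\phi_z:\ E\psi_z=0\}. \tag{1}$$
For independent scenarios $\omega_1,\dots,\omega_N$ with law $P$, its SAA is
$$V^N=\inf\Big\{\frac1N\sum_i\phi(x,y_i,\omega_i):\ \frac1N\sum_i\psi(x,y_i,\omega_i)=0,\ (x,y_i)\in Z(\omega_i)\Big\}. \tag{2}$$

**Notation** The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $E_Nf=N^{-1}\sum_if(\omega_i)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A statement holds with probability at least $1-\delta$ if it holds on a measurable set of at least that probability.

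We use three size conditions on $f:\Omega\to\mathbb R^p$, each of which implies the next:
$$\text{(B)}\ \ |f|\le1,\qquad \text{(G)}\ \ E\exp(|f|^2)\le e,\qquad \text{(V)}\ \ E|f|^2\le1 .$$
With one of them fixed, our assumptions are the following.

**[A1]** Each $Z(\omega)$ is convex, and $\psi$ is affine in $(x,y)$.

**[A2]** For each $b\in r\mathbb B$, there is a decision $z$ such that $E\psi_z=b$ and $\psi_z$ satisfies the size condition.

Here $0<r\le1$, and $1/r$ is a condition number of the constraint system. Inequality and conic expectation constraints fit this form after adding first-stage slack variables.

**Definition** A finite family $\mathcal G$ of integrable functions $\Omega\to\mathbb R^p$ has *margin* $\rho$ if $\max_{f\in\mathcal G}u\cdot Ef\ge\rho|u|$ for all $u\in\mathbb R^p$. Its *failure probability* is
$$\pi(\mathcal G)=P\big(0\notin\operatorname{conv}\{E_Nf:f\in\mathcal G\}\big).$$

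Under [A1], convex combinations of decisions are decisions, and $\psi_z$ is affine in $z$. Thus, if $\mathcal G$ consists of functions $\psi_z$, then (2) is feasible with probability at least $1-\pi(\mathcal G)$.

Applying [A2] on a fine net of the sphere of radius $r$ gives such a family with any margin $\rho<r$. For $\rho=r/2$, a family of at most $5^p$ functions suffices, by the usual bound for a $1/2$-net of the unit sphere.

## 3. Bounds on the failure probability

**Notation** For a bounded measurable $u=u(\omega_1,\dots,\omega_N)\in\mathbb R^p$, let
$$U_t=E[u\mid\omega_1,\dots,\omega_t],\qquad \Delta_t=U_t-U_{t-1},\qquad A_t=E|U_t|^2 .$$
Then $A_t-A_{t-1}=E|\Delta_t|^2$.

For a symmetric function, growth of $A_t$ in a single step forces much more growth later.

**Lemma 1.** *Let $u$ be symmetric in its arguments. If $A_{t-1}\le(1-\eta)A_t$ for some $1\le t\le N$ and $\eta>0$, then*
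$$A_t\le(t/N)^{\eta t}A_N .$$

**Proof** Hoeffding's decomposition [8] writes $u=\sum_{I\subset\{1,\dots,N\}}u_I$, with orthogonal terms and $U_s=\sum_{I\subset\{1,\dots,s\}}u_I$. By symmetry, $E|u_I|^2=a_{|I|}$ depends only on $|I|$. Hence $A_s=\sum_d\binom sd a_d$.

We may assume $A_t>0$. The weights $w_d=\binom td a_d/A_t$, $0\le d\le t$, sum to one. Since $\binom{t-1}d=(1-d/t)\binom td$, the hypothesis says that $\sum_d d\,w_d\ge\eta t$. Also $\binom Nd\ge(N/t)^d\binom td$. Jensen's inequality gives
$$A_N/A_t\ge\sum_dw_d(N/t)^d\ge(N/t)^{\eta t}.\qquad\Box$$

The next lemma is the central step. It asks for uniform control of only $t-1$ scenarios, with a tolerance proportional to $N$.

**Lemma 2.** *Let $\mathcal G$ have margin $\rho\in(0,1]$. Write $\zeta_f=f-Ef$, and assume $E|\zeta_f|^2\le1$ for $f\in\mathcal G$. For $1\le t\le N$, let*
$$\beta=P\Big(\max_{f\in\mathcal G}\Big|\sum_{i<t}\zeta_f(\omega_i)\Big|>\frac{\rho N}2\Big).$$
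*Then*
$$\pi(\mathcal G)\le2p\,\max\big\{(t/N)^{\rho^2t/9},\ \sqrt{2\beta}\big\}.$$

**Proof** Assume $\pi(\mathcal G)>0$. Let $\Pi$ be the point of $\operatorname{conv}\{E_Nf\}$ nearest to the origin. It is a continuous function of the vectors $E_Nf$. Set $w=-\Pi/|\Pi|$ if $\Pi\ne0$, and $w=0$ otherwise. Then $w$ is symmetric in the sample, $E|w|^2=\pi(\mathcal G)$, and $w\cdot E_Nf\le0$ for all $f$.

One of the $2p$ signed coordinate vectors, say $\theta$, satisfies
$$q:=E(\theta\cdot w)_+^2\ge\frac{\pi(\mathcal G)}{2p}.$$
Define $u=(\theta\cdot w)_+\,w$. Since $\theta\cdot Eu=q$, we have
$$|u|\le1,\qquad A_N=q,\qquad A_0\ge q^2,\qquad u\cdot E_Nf\le0\quad(f\in\mathcal G). \tag{3}$$

Let $E'$ be expectation given $\omega_1,\dots,\omega_{t-1}$. For $i\ge t$, symmetry and $E\zeta_f=0$ give
$$E'[u\cdot\zeta_f(\omega_i)]=E'[U_t\cdot\zeta_f(\omega_t)]=E'[\Delta_t\cdot\zeta_f(\omega_t)].$$
Applying $E'$ to the last inequality in (3), we obtain
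$$U_{t-1}\cdot\Big(Ef+\frac1N\sum_{i<t}\zeta_f(\omega_i)\Big)\le\big|E'[\Delta_t\cdot\zeta_f(\omega_t)]\big|. \tag{4}$$

Almost surely, (4) holds for all $f\in\mathcal G$ at once, so we may choose $f$ after seeing $U_{t-1}$. Choose it with $U_{t-1}\cdot Ef\ge\rho|U_{t-1}|$. Outside an event of probability $\beta$, the left side of (4) is then at least $\rho|U_{t-1}|/2$. By the Cauchy–Schwarz inequality, the right side is at most $(E'|\Delta_t|^2)^{1/2}$. Squaring, taking expectations, and using $|U_{t-1}|\le1$, we get
$$A_t-A_{t-1}\ge\frac{\rho^2}4(A_{t-1}-\beta).$$

If $A_{t-1}<2\beta$, then $q^2\le A_0\le A_{t-1}<2\beta$. Otherwise $A_t\ge(1+\rho^2/8)A_{t-1}$, so $A_{t-1}\le(1-\rho^2/9)A_t$. Lemma 1 and (3) then give
$$q^2\le A_0\le A_t\le(t/N)^{\rho^2t/9}q .$$
In both cases the claim follows from $\pi(\mathcal G)\le2pq$. $\Box$

Two different choices of $t$ produce the orders $\log p$ and $\sqrt p$.

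**Lemma 3.** *Let $\mathcal G$ have margin $\rho\in(0,1]$.*

*(a) If $E|\zeta_f|^2\le1$ and $|\zeta_f|\le2$ for all $f$, as is the case under* (B)*, then*
$$\pi(\mathcal G)\le2p\,(\rho/2)^{\rho^3N/36}.$$

*(b) Let $\mathcal G$ consist of at most $5^p$ functions satisfying* (G)*. Let $0<\delta<1$ and $L=\log(e/\delta)$. If $N\ge C\rho^{-2}(\sqrt{pL}+L)$, then $\pi(\mathcal G)\le\delta$.*

**Proof** (a) If $N<4/\rho$, the right side is at least $2pe^{-2/9}>1$. Otherwise take $t=\lceil\rho N/4\rceil$. Then $t/N\le\rho/2$, and $\beta=0$ because $2(t-1)<\rho N/2$. Apply Lemma 2.

(b) Take $t=\lceil18L/\rho^2\rceil\le19L/\rho^2$. For $C\ge19e$ we have $N/t\ge e(1+\sqrt{p/L})$. Since $(1+\sqrt{p/L})^{2L}\ge(1+p/L)^L\ge p$,
$$(t/N)^{\rho^2t/9}\le(t/N)^{2L}\le e^{-2L}/p\le\delta/(2p).$$

To bound $\beta$, we use Yurinskii's martingale [18]. For fixed $f$, the variable $|\sum_{i<t}\zeta_f(\omega_i)|$ has mean at most $\sqrt t$. The $i$th increment of its Doob martingale is bounded in absolute value by $|\zeta_f(\omega_i)|+E|\zeta_f|\le|f(\omega_i)|+2$. By (G), the increments are conditionally subgaussian with an absolute constant. The variable therefore exceeds $\sqrt t+s$ with probability at most $\exp(-cs^2/t)$.

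For large $C$ we have $\rho N/4\ge\sqrt t$. Taking $s=\rho N/4$ gives
$$\beta\le5^p\exp(-c\rho^2N^2/t)\le5^p\exp\big(-cC^2(p+L)\big).$$
For large $C$, this implies $\sqrt{2\beta}\le\delta/(2p)$. Apply Lemma 2. $\Box$

The same certificate handles the maximum norm.

**Lemma 4.** *Let $\mathcal G$ be finite, with $\|f\|_\infty\le1$ pointwise and $\max_fu\cdot Ef\ge r\|u\|_1$ for all $u$. With $k=\max\{2,\log p\}$,*
$$\pi(\mathcal G)\le2p^2\exp\big(-r^3N/(480k)\big).$$

**Proof** Construct $u$ and $q$ as in Lemma 2; relations (3) and (4) did not use the variance bound. For $t\le T=\lceil rN/4\rceil$, (4) and $\|\zeta_f\|_\infty\le2$ give
$$\tfrac r2\|U_{t-1}\|_1\le2E'\|\Delta_t\|_1 .$$
Let $s=k/(k-1)\in(1,2]$. Then $\|\cdot\|_s\le\|\cdot\|_1\le e\|\cdot\|_s$, so $E'\|\Delta_t\|_s\ge r\|U_{t-1}\|_s/(4e)$.

The uniform convexity inequality for $\ell_s$ [3] states that $F=\|\cdot\|_s^2$ satisfies
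$$F(a+d)\ge F(a)+\nabla F(a)\cdot d+(s-1)F(d).$$
Since $E'\Delta_t=0$ and $s-1\ge1/k$,
$$EF(U_t)\ge\Big(1+\frac{r^2}{119k}\Big)EF(U_{t-1})\ge e^{r^2/(120k)}EF(U_{t-1}).$$
Finally, $F(U_0)\ge q^2$ and $EF(U_T)\le E\|u\|_1^2\le pq$. Thus $q\le p\exp(-r^2T/(120k))$. $\Box$

If a different member of the family may be used in each scenario, the growth continues through the whole sample.

**Lemma 5.** *Let $\mathcal G$ have margin $\rho$ and satisfy* (B)*. Then*
$$P\Big(0\notin\frac1N\sum_i\operatorname{conv}\{f(\omega_i):f\in\mathcal G\}\Big)\le2p\,(1+\rho^2/5)^{-\lfloor N/2\rfloor}.$$

**Proof** Assume the probability is positive, and construct $u$ and $q$ as in Lemma 2 from the nearest point of this Minkowski average. The functions $h_i(a)=\max_fa\cdot f(\omega_i)$ are convex, positively homogeneous, and 1-Lipschitz. They satisfy $Eh_i(a)\ge\rho|a|$ for fixed $a$, and $\sum_ih_i(u)\le0$.

Fix $1\le t<N$. Multiply the last inequality by $|U_t|$ and take expectations. Symmetry and conditional Jensen's inequality give
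$$t\,E\big[|U_t|h_t(U_t)\big]+(N-t)\,E\big[|U_t|h_{t+1}(U_{t+1})\big]\le0 .$$
We have $\big||a|h_t(a)-|b|h_t(b)\big|\le(|a|+|b|)|a-b|$, and $h_t$ is independent of $U_{t-1}$. Hence the first expectation is at least $\rho A_{t-1}-2\sqrt{A_t(A_t-A_{t-1})}$. Similarly, the second is at least $\rho A_t-\sqrt{A_t(A_{t+1}-A_t)}$.

One of these two bounds is nonpositive. In either case,
$$\rho^2A_{t-1}^2\le4A_{t+1}(A_{t+1}-A_{t-1}),$$
which forces $A_{t+1}\ge(1+\rho^2/5)A_{t-1}$. Iterating from $A_0\ge q^2$ and using $A_N=q$ completes the proof. $\Box$

## 4. Examples that attain the bounds

The examples use only first-stage variables. On a finite $\Omega$, any compact convex set $\mathcal F$ of functions defines a problem satisfying [A1]: take $x=f$, $K_x=\mathcal F$, and $\psi(x,\omega)=f(\omega)$.

Lemma 1 suggests that an extremal certificate is a polynomial in the sample, of degree about $r^3N$. We prescribe such a certificate and obtain the problem from it by duality. Encoding a sample in a high-dimensional vector is a device also used in lower bounds for empirical risk minimization [6].

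**Lemma 6.** *Let $D$ be an integer with $1\le D\le N/4+1$, and put*
$$\gamma=(D/N)^{1/3},\qquad M=\lceil2N/\gamma\rceil,\qquad p=\binom MD .$$
*Let $P$ be uniform on $\Omega=\{1,\dots,M\}$. There is a compact convex set $\mathcal F$ of functions $\Omega\to\mathbb B\subset\mathbb R^p$ whose means cover $(\gamma/48)\mathbb B$, such that, with probability at least $1/2$, no $f\in\mathcal F$ has $E_Nf=0$.*

**Proof** Note that $\gamma\le1$. For a sample $\sigma\in\Omega^N$, let $S$ be its set of values and $E_\sigma$ its empirical mean. Call $\sigma$ *typical* if $|S|\ge N/2$. Since $E(N-|S|)\le N^2/(2M)\le N/4$, a sample is typical with probability at least $1/2$. For a typical sample, $|S|-D+1\ge N/4$, and so $|S|\ge D$.

Index the coordinates of $\mathbb R^p$ by the $D$-element subsets $I\subset\Omega$. Define
$$(u_\sigma)_I=\mathbf 1[I\subset S],\qquad T_\sigma(g)=u_\sigma\cdot(E_\sigma g-Eg).$$
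Let $\mu$ be any probability distribution on typical samples, and let $U=E_\mu u_\sigma$. We claim that some $g:\Omega\to\mathbb B$ satisfies
$$E_\mu T_\sigma(g)\ge\gamma|U|/8. \tag{5}$$

Write $\mu_J=\mu(J\subset S)$. Let $S,S'$ come from two independent draws from $\mu$, and let $X=|S\cap S'|$. Then
$$|U|^2=E\binom XD>0,\qquad a:=\sum_{|J|=D-1}\mu_J^2=E\binom X{D-1}>0 .$$
In both cases below $g$ is nonnegative, so $u_\sigma\cdot E_\sigma g\ge N^{-1}\sum_{j\in S}u_\sigma\cdot g(j)$.

*Case 1: $a\ge\gamma^2|U|^2$.* Set $g(j)_I=\mu_{I\setminus\{j\}}/\sqrt a$ if $j\in I$, and $g(j)_I=0$ otherwise. Then $|g(j)|\le1$, and $u_\sigma\cdot g(j)=0$ for $j\notin S$. Therefore
$$T_\sigma(g)\ge\Big(\frac1N-\frac1M\Big)(|S|-D+1)\sum_{J\subset S,\ |J|=D-1}\frac{\mu_J}{\sqrt a}.$$
The factor before the sum is at least $1/8$, and the sum has $\mu$-mean $\sqrt a$. This proves (5).

*Case 2: $a<\gamma^2|U|^2$.* Set $g(j)_I=\mu_{I\cup\{j\}}/|U|$. Then $0\le g(j)\le U/|U|$ coordinatewise, so $|g(j)|\le1$. Moreover,
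$$u_\sigma\cdot g(j)=\frac1{|U|}E_{S'}\Big[\mathbf 1[j\in S']\binom XD\Big].$$
Summing over $j\in S$ and over $j\in\Omega$, and using $|S'|\le N$, we find
$$E_\mu T_\sigma(g)\ge\frac1{N|U|}E\Big[X\binom XD\Big]-\frac NM|U| .$$
Since $D\binom XD\le X\binom X{D-1}$, the Cauchy–Schwarz inequality gives $D|U|^4\le a\,E[X\binom XD]$. The first term above is thus at least $D|U|/(N\gamma^2)=\gamma|U|$. The term subtracted is at most $\gamma|U|/2$. This proves (5) again.

Now fix $|b|\le\gamma/8$. The function $(\mu,g)\mapsto E_\mu[u_\sigma\cdot b-T_\sigma(g)]$ is affine in each argument, and both arguments range over compact convex sets. By (5), its minimum over $g$ is nonpositive for every $\mu$. By the minimax theorem, a single $g$ satisfies $u_\sigma\cdot b\le T_\sigma(g)$ for all typical $\sigma$. The function $f_b=b-g+Eg$ then satisfies
$$Ef_b=b,\qquad|f_b|\le2+\gamma/8,\qquad u_\sigma\cdot E_\sigma f_b\le0\ \text{ for all typical }\sigma .$$

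Let $d$ be the vector of length $\gamma/16$ with equal positive coordinates, and set
$$\mathcal F=\{f:\Omega\to\mathbb B\ :\ u_\sigma\cdot E_\sigma f\le-u_\sigma\cdot d/3\ \text{ for all typical }\sigma\}.$$
This set contains the functions $(f_b-d)/3$, whose means cover $(\gamma/48)\mathbb B$. Since $u_\sigma\cdot d>0$, no member of $\mathcal F$ has empirical mean zero on a typical sample. $\Box$

**Lemma 7.** *Let $r\le1/3$. There is a problem satisfying* [A1] *and* [A2] *whose SAA is infeasible with probability at least $1/2$*

*(a) under* (G)*, if $N\le\sqrt p/(63r^2)$;*

*(b) under* (V)*, if $N\le p/(96r^2)$.*

**Proof** (a) Let $\omega$ be standard Gaussian in $\mathbb R^p$. Let $K_x$ be the compact convex set of pairs $(v,W)$ with $W$ symmetric, $W\succeq vv^T$, and $\operatorname{tr}W\le1$. Define
$$\psi=rv-\tfrac15H\omega,\qquad H=p^{-1/2}I+W .$$
The means $rv$ cover $r\mathbb B$. The Frobenius norm of $H$ is at most 2, so $|H\omega|^2$ is a combination of squared standard Gaussians with nonnegative weights of total at most 4. By Jensen's inequality,
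$$E\exp(|\psi|^2)\le e^{2r^2}E\exp(8\omega_{(1)}^2/25)=\tfrac53e^{2r^2}<e,$$
where $\omega_{(1)}$ is the first coordinate of $\omega$.

With $u=E_N\omega$, every decision satisfies
$$u\cdot E_N\psi\le r\,u\cdot v-\frac{(u\cdot v)^2}5-\frac{|u|^2}{5\sqrt p}\le\frac{5r^2}4-\frac{|u|^2}{5\sqrt p}.$$
The variable $N|u|^2$ is chi-squared with $p$ degrees of freedom. By Chernoff's bound, it is below $p/10$ with probability at most $(e^{0.9}/10)^{p/2}<1/2$. Outside that event, the right side above is negative.

(b) Let $\Omega=\{0,1,\dots,p\}$, and give each $j\ge1$ probability $\tau=3/(4Np)$. Define
$$K_x=\{(v,s):\ |v_j|+p^{-1/2}\le s_j\ \text{for all }j,\ |s|\le2\},\qquad\psi_j=rv_j-4rNs_j(\mathbf 1[\omega=j]-\tau).$$
The means $rv$ cover $r\mathbb B$, and $E|\psi|^2\le4r^2+48r^2N/p\le1$. With probability at least $1-e^{-3/4}>1/2$, some $j\ge1$ is sampled. For that $j$, since $1/N-\tau\ge1/(4N)$, every decision has $E_N\psi_j\le r(v_j-s_j)<0$. $\Box$

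The last example concerns the cost of restoring feasibility.

**Lemma 8.** *Let $r\le1/4$, $N\ge r^{-3}$, and $p=N^2$. There is a problem satisfying* [A1] *and* [A2]*, with $|\psi|\le1$, with $K_x$ a standard simplex and $\phi=1-x_0$, such that $V^*=0$ and*
$$P\Big(V^N\ge\frac1{6\sqrt{r^3N}}\Big)\ge\frac12 .$$

**Proof** Let $\omega$ be uniform on the $2p$ signed coordinate vectors. Let $\mathcal V$ be a finite $1/2$-net of the unit sphere, let $h=(rN)^{-1/2}$, and let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$. Define
$$f_0(\omega)=-\omega,\qquad f_v(\omega)=2rv-\tfrac12\chi(v\cdot\omega/h)\,v\quad(v\in\mathcal V),$$
and $\psi=x_0f_0+\sum_vx_vf_v$. These functions have norm at most one, with $Ef_0=0$ and $Ef_v=2rv$. Hence [A2] holds and $V^*=0$.

With probability at least $1-N^2/(2p)=1/2$, the $\omega_i$ are orthonormal. On that event, let $u=\sum_i\omega_i$, so that $u\cdot E_Nf_0=-1$. Fix $v$ and put $s=u\cdot v$. We have $|\chi(a)-a|\le a^2/4$ and $\sum_i(v\cdot\omega_i)^2\le1$. Thus $\sum_i\chi(v\cdot\omega_i/h)$ is within $1/(4h^2)$ of $s/h$, and
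$$u\cdot E_Nf_v\le3r|s|-\frac{s^2}{2Nh}\le\frac92\sqrt{r^3N}.$$
A feasible point of (2) must therefore satisfy $x_0\le\frac92\sqrt{r^3N}(1-x_0)$. Since $r^3N\ge1$, this gives the claim. $\Box$

## 5. Application of the theory to SOESC

The lemmas combine to give the main result.

**Theorem 1.** *Assume* [A1] *and* [A2]*. Let $0<\delta<1$ and $L=\log(e/\delta)$. Then (2) is feasible with probability at least $1-\delta$ if*
$$N\ge\frac{36\log(2p/\delta)}{r^3\log(2/r)}\ \text{ under (B)},\qquad N\ge\frac{C(\sqrt{pL}+L)}{r^2}\ \text{ under (G)},\qquad N\ge\frac{2p}{r^2\delta}\ \text{ under (V)}.$$
*Conversely, let $r$ be below a suitable absolute constant, and suppose that, respectively,*
$$N\le\frac{c\log p}{r^3\log(1/r)}\ \text{ and }\ p\ge r^{-4},\qquad N\le\frac{c\sqrt p}{r^2},\qquad N\le\frac{cp}{r^2}.$$
*Then some problem satisfying* [A1] *and* [A2]*, with the corresponding size condition, has an SAA that is infeasible with probability at least $1/2$.*

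**Proof** We use the finite families of Section 2. Under (B), apply Lemma 3(a) and let $\rho$ increase to $r$. Under (G), apply Lemma 3(b) with $\rho=r/2$.

Under (V), choose $f_\theta=\psi_z$ with mean $r\theta$ for each signed coordinate vector $\theta$. If the origin is not in the convex hull of the $E_Nf_\theta$, then some unit vector $w$ has $w\cdot E_Nf_\theta\le0$ for all $\theta$. This implies $r(w\cdot\theta)_+\le|E_Nf_\theta-r\theta|$, and hence $r^2\le\sum_\theta|E_Nf_\theta-r\theta|^2$. The sum has mean at most $2p/N$, and Markov's inequality applies.

The converses under (G) and (V) are Lemma 7. Under (B), assume $(70r)^3\le1/4$, and apply Lemma 6 with $D=\lceil(70r)^3N\rceil$. Then $\gamma\ge70r$, and the example has dimension
$$p_0=\binom MD\le(eM/D)^D\le(3e\gamma^{-4})^D\le r^{-4D}.$$
Let $Y=\log p/(4\log(1/r))$, so that $Y\ge1$. For small $c$ we have $D\le\lceil Y/2\rceil\le Y$, and thus $p_0\le p$.

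To reach dimension $p$, replace each $f$ by all the functions $(f,s)/\sqrt2$, where $s\in\mathbb R^{p-p_0}$ is constant and $|s|\le1$. Infeasibility is preserved, and the means cover the ball of radius $\gamma/(48\sqrt2)\ge r$. $\Box$

**Theorem 2.** *Assume* [A1]*.*

*(a) Suppose that* [A2] *holds under* (B) *with decisions that all have the same $x$. Then (2) is feasible with probability at least $1-2p(1+r^2/5)^{-\lfloor N/2\rfloor}$.*

*(b) Suppose that each $b\in[-r,r]^p$ equals $E\psi_z$ for a decision with $\psi_z(\omega)\in[-1,1]^p$ for all $\omega$. Then (2) is feasible with probability at least*
$$1-2p^2\exp\Big(-\frac{r^3N}{480\max\{2,\log p\}}\Big).$$
*The converse in Theorem 1 under* (B) *also holds for this class, with other absolute constants.*

**Proof** (a) With $x$ fixed, a separate convex combination of the recourse decisions may be used in each sampled scenario. Apply Lemma 5 and let $\rho$ increase to $r$.

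(b) Apply Lemma 4 to decisions whose means are the vertices of $[-r,r]^p$.

For the converse we use Kashin's theorem [9] in its dual form. There is an absolute $c_1\in(0,1]$ such that, for $p\ge2$, some linear map $Q:\mathbb R^p\to\mathbb R^{\lfloor p/2\rfloor}$ satisfies $c_1\mathbb B\subset Q[-1,1]^p\subset\mathbb B$. Let $\mathcal F$ be the example of Theorem 1 in dimension $\lfloor p/2\rfloor$ with radius $3r/c_1$. Its hypotheses hold after adjusting the constants. Define
$$\mathcal F'=\{g:\Omega\to[-1,1]^p\ :\ Qg\in(c_1/3)\mathcal F\}.$$

Given $b\in[-r,r]^p$, we have $|Qb|\le r$, so some $f\in(c_1/3)\mathcal F$ has $Ef=Qb$. Choose $g_0:\Omega\to[-\frac13,\frac13]^p$ with $Qg_0=f$. Then $g=g_0-Eg_0+b$ belongs to $\mathcal F'$ and has mean $b$. Finally, a member of $\mathcal F'$ with empirical mean zero would give one in $\mathcal F$. $\Box$

For optimal values we need bounded data.

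**[A3]** The map $Z$ is measurable and compact valued. The cost $\phi$ is convex and continuous in $(x,y)$. On $Z(\omega)$, we have $0\le\phi\le1$ and $|\psi|\le1$.

Under [A1]–[A3], the function $V(b)=\inf\{E\phi_z:E\psi_z=b\}$ is convex. It takes values in $[0,1]$ on its domain, which contains $r\mathbb B$. It therefore has a subgradient $-\lambda^*$ at the origin, and $|\lambda^*|\le1/r$. The next assumption is used only to bound $V^N$ from below.

**[A4]** The set $K_x$ is compact and convex, with diameter $R$. For some such $\lambda^*$ and every $\omega$, the function
$$\ell(x,\omega)=\min\{\phi(x,y,\omega)+\lambda^*\cdot\psi(x,y,\omega):(x,y)\in Z(\omega)\}$$
is finite and $\Lambda$-Lipschitz on $K_x$.

**Theorem 3.** *Assume* [A1]–[A3]*. Let $0<\delta<1$, $L=\log(e/\delta)$, and*
$$N\ge\frac C{r^3}\Big(1+\frac{\log(p/\delta)}{\log(2/r)}\Big). \tag{6}$$

*(a) With probability at least $1-\delta$, problem (2) has an optimal solution and a Lagrange multiplier $\lambda^N$ with $|\lambda^N|\le4\sqrt p/r$, and*
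$$V^N\le V^*+\frac Cr\sqrt{\frac{r^{-1}+L}N}.$$

*(b) If* [A4] *also holds, then, with probability at least $1-\delta$,*
$$V^N\ge V^*-C(r^{-1}+\Lambda R)\sqrt{L/N}.$$

**Proof** (a) Take a finite family $\mathcal G$ of functions $\psi_z$ with margin $3r/4$, and let $K=\operatorname{conv}\{E_Nf:f\in\mathcal G\}$.

Let $I$ be a fixed set of at most $rN/8$ indices, and let $b\in(r/4)\mathbb B$ be a measurable function of $(\omega_i)_{i\in I}$. Condition on these scenarios, and replace each $f\in\mathcal G$ by
$$f'=\Big(1-\frac{|I|}N\Big)f+\frac1N\sum_{i\in I}f(\omega_i)-b .$$
The average of $f'$ over the remaining scenarios is $E_Nf-b$. Also $|Ef'-Ef|\le r/2$, so the new family has margin $r/4$. Lemma 3(a), applied to at least $7N/8$ scenarios, gives
$$P(b\notin K)\le2p\,(r/8)^{r^3N/2700}. \tag{7}$$

Fix a decision $z_0$ that is feasible for (1), with $E\phi_{z_0}\le V^*+N^{-1/2}$. Split the indices into $k=\lceil16/r\rceil$ blocks $I_l$ of size at most $rN/8$. Put
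$$s_l=\frac1N\sum_{i\in I_l}\psi_{z_0}(\omega_i),\qquad b_l=-\frac r4\frac{s_l}{|s_l|},\qquad\alpha_l=\frac{4|s_l|}r,\qquad\alpha=\sum_l\alpha_l,$$
with $b_l=0$ if $s_l=0$. By (6), (7), and a union bound, with probability at least $1-\delta/2$ the set $K$ contains every $b_l$ and all $2p$ signed coordinate vectors of length $r/4$.

On this event, choose decisions $z_l$ with $E_N\psi_{z_l}=b_l$. Since $s_l+\alpha_lb_l=0$, the decision $(z_0+\sum_l\alpha_lz_l)/(1+\alpha)$ is feasible for (2). By convexity,
$$V^N\le E_N\phi_{z_0}+\alpha .$$
We have $E|s_l|\le\sqrt{|I_l|}/N$, so $E\alpha\le(4/r)\sqrt{k/N}$. Changing one scenario changes $E_N\phi_{z_0}+\alpha$ by at most $9/(rN)$. The bounded differences inequality, at level $\delta/2$, gives the stated bound.

An optimal solution exists by compactness. The optimal value of (2), as a function of the right-hand side of the equality, is convex and lies in $[0,1]$ on its domain. That domain contains $K$, and hence the ball of radius $r/(4\sqrt p)$. The negative of any subgradient at the origin is a multiplier with the stated norm bound.

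(b) This part is a standard duality argument. Every decision satisfies $E[\phi_z+\lambda^*\cdot\psi_z]\ge V^*$. Selecting the minimizer in [A4] measurably, we get $E\ell(x,\cdot)\ge V^*$ on $K_x$. Let $x^*$ minimize $E\ell(x,\cdot)$ over $K_x$.

Extend $\ell(\cdot,\omega)$ to a convex $\Lambda$-Lipschitz function on $\mathbb R^n$ by infimal convolution with $\Lambda|\cdot|$. For such integrands, the subdifferential of the expectation is the expectation of the subdifferential [15, Chapter 7]. Thus there is a measurable $g(\omega)\in\partial\ell(x^*,\omega)$ with $|g|\le\Lambda$ and $Eg\cdot(x-x^*)\ge0$ on $K_x$.

The cost of a feasible point of (2) with first-stage part $x$ is at least
$$E_N\ell(x,\cdot)\ge E_N\ell(x^*,\cdot)-R\,|E_Ng-Eg| .$$
The right side has mean at least $V^*-\Lambda R/\sqrt N$. Changing one scenario changes it by at most $(3/r+2\Lambda R)/N$. The bounded differences inequality completes the proof. $\Box$

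The order $(r^3N)^{-1/2}$ in part (a) cannot be improved. The problem of Lemma 8 satisfies [A3] and [A4], with $\lambda^*=0$ and $\Lambda R\le\sqrt2$. At fixed $\delta$, it also satisfies (6) once $r^3N$ exceeds a constant.

Take $\delta=N^{-2}$ and apply the Borel–Cantelli lemma. Under [A1]–[A3], with probability one, the SAA has a solution and a multiplier in a fixed compact set for all large $N$. For this class, that supplies the existence of solutions and bounded multipliers assumed in [1], on any event space and without second-order conditions. Under [A4], we also have $V^N\to V^*$ with probability one.

The main restriction is [A1], which excludes the complementarity constraints allowed in [1]. It cannot simply be removed. If $y\in\{-1,1\}$, $\omega$ is uniform on $[-1,1]$, and $\psi=(y-\omega)/2$, then [A2] holds with $r=1/2$, yet (2) is infeasible with probability one. Without [A1], the upper bounds of Theorem 1 still give a finite mixture of decisions that satisfies the sampled equalities on average. Note also that $r$ may decrease with $p$ in a given family of models, and the bounds must then be read accordingly.

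## 6. Conclusions and future work

We have found the worst-case number of scenarios that makes the SAA of a convex SOESC feasible, in terms of the number $p$ of expectation equalities and the margin $r$. At a fixed small margin, it is linear in $p$ under a second moment bound, of order $\sqrt p$ under subgaussian tails, and logarithmic for bounded data. In the last case the dependence on $1/r$ is cubic, up to the factor $\log(1/r)$.

Two gaps remain. For bounded data with $p<r^{-4}$, the upper bounds under (B) and (G) both apply, but we have not determined the exact order. In the maximum norm, for $p\ge r^{-4}$, the order lies between $r^{-3}\log p/\log(1/r)$ and $r^{-3}\log^2p$. Closing this second gap appears to require a version of Lemma 1 for the $\ell_1$ norm.
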